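# Pinning Down Reward Leakage in Decentralized Policy Evaluation with Nonlinear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluation in cooperative multi-agent reinforcement learning (MARL) is decentralized partly because local rewards are private. Zhang et al. [1] showed how to carry it out with a nonlinear critic. In this paper, we ask whether the rewards can then stay private: how much must the agents reveal, *beyond what the exact solution reveals*, to reach accuracy $\epsilon$? We prove a dichotomy. If the tangent space of the critic is constant, as it is for linear features, nothing more need be revealed. For every other smooth critic, the least possible leakage between two groups of agents is $\Theta(\log\log(1/\epsilon))$ nats. The lower bound covers randomized interactive protocols with any number of rounds, real-valued messages and unlimited computation. It is attained, up to a constant factor, by an algorithm with $\mathcal O(\log(1/\epsilon))$ rounds. We also prove a trade-off between the two groups. Under a nondegeneracy condition, the product of the Fisher informations that they leak is at least of order $\log^2(1/\epsilon)$. For one-parameter critics we identify the sharp local constant, which is set by the curvature of the critic.

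## 1 Introduction

In cooperative MARL, all agents observe one joint trajectory, but each sees only its own rewards. Policy evaluation (PE) fits a common critic to the team's average reward, usually by minimizing the mean-squared projected Bellman error (MSPBE). Zhang et al. [1] extended decentralized PE from linear to nonlinear critics. The first reason they give for decentralizing is that local rewards are private.

However, an agent that never sends its rewards may still disclose them. With $p$ linear features, the solution depends on $p$ fixed linear statistics of each reward vector. Two agents can exchange these statistics and learn nothing that the solution would not tell them. With a nonlinear critic, the solution is still certified by $p$ statistics, but *which* statistics they are depends on the solution. While searching for the right ones, the agents report on wrong ones. We ask whether any protocol can avoid this. Our contributions are the following:

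- We give an algorithm, noisy surrogate exchange (NSE), that leaks at most $\frac{p(p+1)}2\ln\ln(1/\epsilon)+\mathcal O(1)$ nats. The leading term does not depend on the trajectory length.

- We prove that every protocol leaks at least $10^{-3}\ln\ln(1/\epsilon)-\mathcal O(1)$ nats unless the tangent space of the critic is constant. Hence NSE has the optimal order, and an exact solution requires infinite leakage.

- We show that the leakage can be shifted from one group to the other, but only along a hyperbola. For $p=1$, the optimal geometric mean of the two Fisher leakages is locally $2\kappa\ln(1/\epsilon)$, where $\kappa$ is a normalized squared curvature.

Section 2 states the problem and reviews earlier work. Section 3 presents NSE, and Section 4 presents the lower bounds. Section 5 works out an example, and Section 6 concludes. The proofs of the theorems are in the supplementary material.

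## 2 Problem formulation and related work

### 2.1 Problem formulation of reward leakage

Let $V_\theta\in\mathbb R^n$ list the critic's values at $n$ states, where $\theta\in\mathbb R^p$ and $p<n$. Let $\Phi_\theta$ be its $n\times p$ Jacobian. Write $\mathcal T_\theta$ for the range of $\Phi_\theta$, $P_\theta$ for the orthogonal projector onto it, and $\mathcal N_\theta=\mathcal T_\theta^\perp$. For a team reward $r\in\mathbb R^n$, the nonlinear MSPBE [1, 2] and the temporal-difference field are

$$J_r(\theta)=\tfrac12\|P_\theta(r-AV_\theta)\|^2,\qquad g_r(\theta)=\Phi_\theta^\top(r-AV_\theta).$$

Here $A=I-\zeta\mathcal P$, where $\zeta$ is the discount factor and $\mathcal P$ is the transition operator. Coordinates are scaled by the square roots of the state weights.

Split the agents into two groups, called parties 1 and 2. Write $r=r_0+x+y$, where $r_0$ is a public nominal reward. The private contributions $x$ and $y$ of the two parties satisfy $\|x\|,\|y\|\le\varrho$.

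**Assumption 1.**

*(a) (Smooth Critic): $V$ is smooth and $\Phi_\theta$ has rank $p$ near a point $\theta_0$.*

*(b) (On-Policy Data): $A+A^\top\succ0$.*

*(c) (Nondegenerate Solution): $g_{r_0}(\theta_0)=0$, and $H\triangleq-Dg_{r_0}(\theta_0)$ is invertible.*

The rank condition is the positive definiteness of the matrix $\mathbf K_\theta$ assumed in [1]. Condition (b) holds under stationary weights [3]. It also holds for the empirical objective of [1] on a closed trajectory, where $\mathcal P$ is a permutation. Condition (c) then holds whenever the Bellman residual at the solution is small.

By the implicit function theorem, $J_r$ has a unique zero $\Theta=\Theta(x+y)$ near $\theta_0$, and $D\Theta(0)=H^{-1}\Phi_{\theta_0}^\top$. We take $\varrho$ small enough that $\Theta$ is a smooth submersion on all admissible inputs. Its level set at $\theta$ lies in a translate of $\mathcal N_\theta$. Thus the solution tells party 2 the component $P_\Theta x$, and leaves the other $n-p$ coordinates of $x$ undetermined.

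We call the critic **flat** if $P_\Theta$ is the same for all admissible inputs, and **curved** otherwise. An analytic critic is flat only if all its value vectors lie in one $p$-dimensional affine space.

A *protocol* is a finite sequence of messages $\Pi=(\Pi_1,\Pi_2,\dots)$, sent alternately by the two parties. Each message is random, with a law that depends on the sender's input and on the earlier messages. This includes private and public coins. The output $\hat\theta$ is a function of $\Pi$. A consensus algorithm on any network induces such a protocol across every split of the agents, so our lower bounds apply to every network.

A protocol is *$\epsilon$-accurate* if $\mathbb E\|\hat\theta-\Theta\|^2\le\epsilon^2$ for all inputs. Near $\Theta$, the norm $\|\nabla J_r(\theta)\|$ used in [1] is comparable to $\|\theta-\Theta\|$. Throughout, $L\triangleq\ln(1/\epsilon)$, and asymptotics are for $\epsilon\to0$ with the instance fixed.

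**Definition 1** (Information Leakage). *With the supremum taken over independent random inputs,*
$$\mathfrak L\triangleq\sup_{X,Y}\big[I(X;\Pi\mid Y,\Theta)+I(Y;\Pi\mid X,\Theta)\big].$$

**Definition 2** (Fisher Leakage). *A protocol is regular if each message has a positive conditional density that is $C^1$ in the sender's input, with a score of conditional mean zero and bounded conditional second moment. For such a protocol,*
$$\mathfrak F_1\triangleq\sup_{x,y}\mathbb E\big\|(I-P_\Theta)\nabla_x\ln \mathsf p(\Pi\mid x,y)\big\|^2,$$
*where $\mathsf p$ is the density of the transcript. $\mathfrak F_2$ is defined with $\nabla_y$ in place of $\nabla_x$.*

Neither definition charges for information contained in the exact solution.

### 2.2 Related work

**1) Decentralized policy evaluation:** The linear case is treated in [4] and the nonlinear case in [1]. Chen, Ye and Luo [5] improved the sample complexity of the underlying minimax problem. These works count samples and rounds. Reconstruction attacks such as [6] show that particular decentralized algorithms leak data, but not that all algorithms must.

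**2) Private two-party computation:** Leakage beyond the output was introduced by Bar-Yehuda et al. [7]. Comparing an approximate protocol with the exact answer follows Feigenbaum et al. [8]. Fisher information is used as a privacy measure in [9].

Kushilevitz [10] characterized the finite functions that can be computed with no leakage, and Maji et al. [11] extended this to negligible leakage. These are the closest impossibility results. They concern a fixed finite function and give no rate of growth with the accuracy. From [11] we borrow the idea of stopping a protocol when one party first becomes partly known. Luo and Tsitsiklis [12] bounded the number of smooth real messages needed to solve a polynomial equation with additively shared coefficients. They did not consider approximation or leakage.

**3) Techniques:** Geometrically decaying noise appears in private consensus and optimization [13, 14], and the recursion in NSE resembles Schalkwijk–Kailath feedback coding [15]. Lower bounds from potentials that are concave in each party's posterior appear in [16, 17]. Theorem 4 uses a potential of this kind.

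### 2.3 Significance and challenges

We know of no earlier leakage lower bound for nonlinear PE that covers all protocols. There are two obstacles. First, the solution has a certificate that leaks nothing: each party can check the pair $(\Theta,P_\Theta x)$ alone. The leakage comes entirely from the search for this certificate, so the proof must follow the order of the messages. Second, a protocol may reveal digits in any order, hash them, or skip scales. We must show that it still pays at every scale and that the payments accumulate.

Table 1: Leakage beyond the solution, for two agents.

| Critic | Protocol | $\mathfrak L$ | Geometric mean of Fisher leakages |
|---|---|---|---|
| Flat | One exchange | $0$ | – |
| Curved | GT-GDA, GT-SRVR [1] | $\infty$ | not regular |
| Curved | **NSE** (Theorem 1) | $\mathcal O(\ln L)$ | $\mathcal O(L)$ |
| Curved | **Any** (Theorems 2, 4) | $\Omega(\ln L)$ | $\Omega(L)$¹ |

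¹ For regular protocols, under Assumption 2, with $1+\mathfrak F_i$ in place of $\mathfrak F_i$.

The second row holds because the first tracked dual gradient discloses $\Phi_{\theta^0}^\top x$ exactly, where $\theta^0$ is the initial point. Whenever $P_{\theta^0}\ne P_\Theta$, this is a nonconstant linear function on the level set of $\Theta$.

## 3 Noisy surrogate exchange algorithm

**1) The Algorithm:** We first put the problem in a normal form. Choose $U\in\mathbb R^{n\times p}$ with $\Phi_{\theta_0}^\top U=H$. Then $\theta(c)\triangleq\Theta(Uc)$ is a local change of coordinates with $D\theta(0)=I$. Define
$$G(c)\triangleq(\Phi_{\theta(c)}^\top U)^{-1}\Phi_{\theta(c)}^\top,\qquad\text{so that}\qquad G(c)U=I,\quad \ker G(c)=\mathcal N_{\theta(c)}.$$
Write $\Theta(x+y)=\theta(c^*)$. Since $x+y$ and $Uc^*$ lie in the same level set of $\Theta$,
$$c^*=G(c^*)x+G(c^*)y. \tag{1}$$

Outside a fixed ball around $0$, extend $G$ smoothly so that it and its first two derivatives are bounded. For small $\varrho$, the equation $u=G(u+v)x$ is then a $\frac12$-contraction in $u$. Let $f_x(v)$ be its solution.

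Each party maintains a public surrogate for its input, $Uu_t$ or $Uv_t$. It solves the problem locally against the other party's surrogate, and moves its own surrogate toward the result.

---
**Algorithm 1** NSE with trade-off parameter $\lambda>0$.

1. Set $u_0=v_0=0$, $\alpha=1-\varrho$ and $\sigma_t^2=(1-\alpha)\alpha^{t+1}$.
2. For $t=0,\dots,T-1$:
   - Party 1 sends $u_{t+1}=\alpha u_t+(1-\alpha)f_x(v_t)+\chi_t$, with fresh $\chi_t\sim N(0,\sigma_t^2I)$.
   - Party 2 sends $v_{t+1}=\alpha v_t+(1-\alpha)f_y(u_t)+\chi'_t$, with fresh $\chi'_t\sim N(0,\lambda\sigma_t^2I)$.
3. Output $\theta(\hat c)$, where $\hat c$ is the projection of $u_T+v_T$ onto the fixed ball.
---

**2) Theoretical Results of NSE:** Let $\nu_1,\dots,\nu_{n-p}$ be an orthonormal basis of $\mathcal N_{\theta_0}$. The curvature of the critic enters through
$$B_j\triangleq H^{-1}\,\nabla_\theta^2\langle\nu_j,V_\theta\rangle\big|_{\theta_0},\qquad \kappa_+\triangleq\sum_j\|B_j\|_F^2.$$

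**Theorem 1** (Leakage of NSE). *Under Assumption 1, fix $\lambda>0$. There is a constant $C$ such that, for all small enough $\varrho$, NSE with $T=\lceil2\ln(C/\epsilon)/\ln(1/\alpha)\rceil$ is regular and $\epsilon$-accurate, and*
$$\mathfrak L\le\frac{p(p+1)}2\ln L+\mathcal O(1),$$
$$\mathfrak F_1\le(2\lambda\kappa_++C\varrho)L+\mathcal O(1),\qquad \mathfrak F_2\le(2\kappa_+/\lambda+C\varrho)L+\mathcal O(1).$$

**Remark 1.** The bound on $\mathfrak L$ extends to any compact input sets on which $\Theta$ is a smooth branch of nondegenerate zeros. Partition each input set into finitely many cells, small enough that Theorem 1 applies to every pair of cells. The parties first announce their cells, which costs $\mathcal O(1)$ nats.

## 4 Lower bounds for arbitrary protocols

**1) Information Leakage:** Our main result needs only that the tangent space moves.

**Theorem 2** (Unavoidable Leakage). *Under Assumption 1, if the critic is curved, then every $\epsilon$-accurate protocol satisfies*
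$$\mathfrak L\ge10^{-3}\ln L-C,$$
*where $C$ depends on neither the protocol nor $\epsilon$.*

If the critic is flat, then $G(c^*)=G(0)$, because $G(c^*)$ is determined by its kernel and by $G(c^*)U=I$. By (1), exchanging $G(0)x$ and $G(0)y$ solves the problem exactly. Each message is a function of $\Theta$ and the receiver's input. Together with Theorems 1 and 2, this gives the dichotomy.

**Corollary 3.** *Under Assumption 1 and for small $\varrho$, the least leakage of an $\epsilon$-accurate protocol is zero for a flat critic. For every curved critic it is of exact order $\ln\ln(1/\epsilon)$, and no protocol with finite leakage finds $\Theta$ exactly.*

**2) Fisher Leakage:** For a finer result we need a direction along which the whole tangent space turns.

**Assumption 2.** *For some $u\in\mathbb R^p$, the matrix $\Gamma_u\triangleq\sum_jB_juu^\top B_j^\top$ is positive definite.*

Let $\kappa_->0$ be the supremum of $1/(u^\top\Gamma_u^{-1}u)$ over such $u$.

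**Theorem 4** (Trade-off between the Parties). *Under Assumptions 1 and 2, every regular $\epsilon$-accurate protocol satisfies*
$$\sqrt{(1+\mathfrak F_1)(1+\mathfrak F_2)}\ge(2\kappa_--o(1))L,$$
*where the $o(1)$ term does not depend on the protocol.*

**Remark 2.** For $p=1$,
$$\kappa_-=\kappa_+=\kappa\triangleq\|(I-P_{\theta_0})V''_{\theta_0}\|^2/H^2.$$
Hence the constant $2\kappa$ is sharp as $\varrho\to0$. By varying $\lambda$, NSE attains every point of the hyperbola $(\mathfrak F_1/L)(\mathfrak F_2/L)=4\kappa^2$ in this limit.

**Remark 3.** The bounds concern computationally unbounded parties that pool their information within each group. Cryptographic protocols [18], and protocols that protect only against a minority coalition [19], lie outside this model.

## 5 A worked example

Take a closed trajectory through two states, $r_0=0$, and the critic $V_\theta=(\theta,\beta\theta^2/2)$. Then
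$$g_r(\theta)=r_1+\beta r_2\theta-\theta+\tfrac32\zeta\beta\theta^2-\tfrac12\beta^2\theta^3.$$
Here $\theta_0=0$, $H=1$ and $\kappa=\beta^2$.

Party 1 enters this equation through the line $\theta\mapsto x_1+\beta x_2\theta$. The solution reveals one point of that line, but not its slope. For $\beta=0$, the reward $x_2$ can stay entirely hidden. For any $\beta\ne0$, the slopes cannot both stay hidden. If the leakage is shared equally, each further decimal digit of the solution costs each party about $2\beta^2\ln10$ units of Fisher information.

## 6 Conclusion

We determined the order of the reward leakage that decentralized PE requires near a nondegenerate solution. It is zero for flat critics and $\ln\ln(1/\epsilon)$ for all others. Two constants remain undetermined. The coefficient of $\ln\ln(1/\epsilon)$ is only shown to lie between $10^{-3}$ and $p(p+1)/2$. For $p>1$, the Fisher constant is only shown to lie between $2\kappa_-$ and $2\kappa_+$.

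# Supplementary Material

Matrix norms are Frobenius norms. Constants $C$ may change from line to line, and never depend on $\epsilon$ or on the protocol. The symbol $\asymp$ means equality up to such constants.

## A Proof of Theorem 1

In this section, constants are also independent of $\varrho$. Put $u^*=G(c^*)x$ and $v^*=G(c^*)y$. By (1), $u^*+v^*=c^*$, $f_x(v^*)=u^*$ and $f_y(u^*)=v^*$. Both $f_x$ and $f_y$ are $C\varrho$-Lipschitz.

Let $e_t=u_t-u^*$ and $e'_t=v_t-v^*$. Define $\bar e_0=0$ and $\bar e_{t+1}=\alpha\bar e_t+\chi_t$, and define $\bar e'_t$ from $\chi'_t$ in the same way. These are centered Gaussians with covariances $(\alpha^t-\alpha^{2t})I$ and $\lambda(\alpha^t-\alpha^{2t})I$.

**Lemma 1** (Iterate Errors). *We have $d_t\triangleq\|e_t-\bar e_t\|_{L^4}+\|e'_t-\bar e'_t\|_{L^4}\le C\varrho\,\alpha^{t/2}$.*

*Proof.* The updates give, for some constant $C_0$,
$$d_0\le C_0\varrho,\qquad d_{t+1}\le\alpha d_t+(1-\alpha)C_0\varrho\,(d_t+\alpha^{t/2}).$$
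For $\alpha\ge\frac14$ we have $\alpha+(1-\alpha)/3\le\sqrt\alpha$. If $6C_0\varrho\le1$, induction gives $d_t\le6C_0\varrho\,\alpha^{t/2}$. ∎

Thus $e_t$ and $e'_t$ have $L^4$ norms at most $C\alpha^{t/2}$, which proves accuracy. The messages are Gaussian with means that are smooth and Lipschitz in the input, so NSE is regular. Since $\ln(1/\alpha)\ge1-\alpha$, we also have $(1-\alpha)T\le2L+\mathcal O(1)$.

Let $c_t=f_x(v_t)+v_t$, so that $c_t-c^*=e'_t+\mathcal O(\varrho\|e'_t\|)$. For $\nu\in\mathcal N_\Theta$ we have $G(c^*)\nu=0$. Taylor's formula therefore gives
$$G(c_t)\nu=\Lambda_\nu(c_t-c^*)+\mathcal O(\|\nu\|\|e'_t\|^2),\tag{2}$$
where
$$\Lambda_\nu=(\Phi_\Theta^\top U)^{-1}\,\nabla^2_\theta\langle\nu,V_\theta\rangle\big|_\Theta\,D\theta(c^*).$$
The Hessian is symmetric, so the matrices $\Lambda_\nu$ span a space of dimension at most $p(p+1)/2$.

*Fisher leakage.* Implicit differentiation gives $D_xf_x(v_t)=(I+\mathcal O(\varrho))G(c_t)$. Choose an orthonormal basis $\tilde\nu_j=\nu_j+\mathcal O(\varrho)$ of $\mathcal N_\Theta$. Then $\Lambda_{\tilde\nu_j}=B_j+\mathcal O(\varrho)$. By (2) and Lemma 1, the message $u_{t+1}$ contributes
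$$\frac{(1-\alpha)^2}{\sigma_t^2}\,\mathbb E\sum_j\|D_xf_x(v_t)\tilde\nu_j\|^2\le\frac{1-\alpha}{\alpha}\big(\lambda\kappa_++C\varrho+C\alpha^{t/2}\big).$$
Scores of different messages are orthogonal. Summing over $t<T$ gives the bound on $\mathfrak F_1$. For $\mathfrak F_2$, the ratio of the noise variances is $1/\lambda$ in place of $\lambda$.

*Information leakage.* Fix $y$ and $\Theta$, and let $x,x'$ both be consistent with them. Then $x-x'\in\mathcal N_\Theta$. The contraction property gives
$$\|f_x(v_t)-f_{x'}(v_t)\|\le2\|G(c_t)(x-x')\|.$$
Let $\mathsf P_x$ be the law of the transcript on input $(x,y)$. By the chain rule and (2),
$$\mathrm{KL}(\mathsf P_x\|\mathsf P_{x'})=\sum_{t<T}\frac{(1-\alpha)^2}{2\sigma_t^2}\mathbb E\|f_x(v_t)-f_{x'}(v_t)\|^2\le C\big(L\|\Lambda_{x-x'}\|^2+1\big).$$

Choose at most $CL^{p(p+1)/4}$ consistent inputs $x'$ so that every consistent $x$ has $\|\Lambda_{x-x'}\|\le L^{-1/2}$ for one of them. Following [20], let $\mathsf Q$ be the uniform mixture of their transcript laws. Then
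$$\mathrm{KL}(\mathsf P_x\|\mathsf Q)\le\tfrac{p(p+1)}4\ln L+\mathcal O(1)$$
for every consistent $x$. This bounds $I(X;\Pi\mid Y,\Theta)$ for every prior. Adding the same bound for party 2 completes the proof. ∎

## B Proof of Theorem 2

We first show that a protocol with small leakage must pass through many scales. We then show that each scale uses up a definite amount of the quadratic variation of three fixed martingales.

Assume $\mathfrak L<\infty$. Take $\mathcal X,\mathcal Y,\mathcal W,w,\Psi,\psi,Q$ from Lemma 7 in Section D. The variable $w=w(\Theta)$ parametrizes the tangent space at the solution. Let $X$ and $Y$ be independent and uniform on $\mathcal X$ and $\mathcal Y$.

Let $\mathcal F_t$ be generated by the first $t$ messages, and let $\mathcal F_\infty=\sigma(\Pi)$. By induction and Bayes' rule:

**(P)** $X$ and $Y$ are independent given $\mathcal F_t$, and a message does not change the posterior of the receiver's input.

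**Lemma 2** (No Good Guess). *Let $\tau=1/144$ and $\delta=C_1^{-1}e^{-(\mathfrak L+1)/\tau}$, for a suitable constant $C_1\ge1$. Let a unit vector $e\in\mathcal N_\Theta$ and a number $\gamma$ be functions of $(Y,\Theta,\Pi)$. Then $\mathbb P(|e^\top X-\gamma|\le\delta)\le\tau$. The same holds with the parties exchanged.*

*Proof.* Consider the reference law in which $X$ is redrawn given $(Y,\Theta)$, independently of $\Pi$. Fix $Y$. By the coarea formula, $X$ has a bounded density with respect to $d\theta$ times $(n-p)$-dimensional volume on the level sets of $\Theta$. Each level set is a bounded subset of a translate of $\mathcal N_\theta$, so the slab cuts from it a volume of at most $C\delta$. The range of $\Theta$ is bounded. Hence the event has reference probability at most $C_1\delta$.

If its true probability is $\pi$, data processing gives
$$\mathfrak L\ge I(X;\Pi\mid Y,\Theta)\ge\pi\ln\frac1{C_1\delta}-\ln2.$$
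This implies $\pi\le\tau$. ∎

For $w'\in\mathcal W$, define
$$g_1(w')=\Psi(w')^\top X,\qquad g_2(w')=\psi(w')-\Psi(w')^\top Y.$$
By Lemma 7(b), the graphs of $g_1$ and $g_2$ cross at $z\triangleq(w,g_1(w))$. For a point $z'=(w',h')$, let $\Delta_i(z')=\|g_i(w')-h'\|$. Lemma 7(b) and the Lipschitz continuity of $g_i$ give
$$\|g_1(w')-g_2(w')\|\asymp\|w'-w\|,\qquad \Delta_1(z')+\Delta_2(z')\asymp\|z'-z\|.\tag{3}$$

Let $\mathcal Z=\sigma(\Theta,P_\Theta X,\Pi)$. Since $P_\Theta(X+Y)$ is a function of $\Theta$, both $P_\Theta Y$ and $z$ are $\mathcal Z$-measurable. Moreover, $\mathcal Z$ is contained in both $\sigma(Y,\Theta,\Pi)$ and $\sigma(X,\Theta,\Pi)$.

Set $M=C_2/\delta$, where $C_2$ is a large constant. The constants $C$ in Lemmas 3–5 do not depend on $C_2$.

**Lemma 3** (No Outliers). *Let $t_1\le t_2\le\cdots$ be stopping times, let $z_j=(w_j,h_j)$ be $\mathcal F_{t_j}$-measurable, and let $\ell_j>0$. The probability that some $j$ satisfies*
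$$t_j<\infty,\qquad\mathbb P(\Delta_1(z_j)\le\ell_j\mid\mathcal F_{t_j})\ge\tfrac12,\qquad\Delta_2(z_j)>M\ell_j$$
*is at most $2\tau$. The same holds with the parties exchanged.*

*Proof.* Let $j^*$ be the first such index. The event $\{j^*=j\}$ lies in $\sigma(Y,\mathcal F_{t_j})$. By (P), with probability at least $\frac12\mathbb P(j^*<\infty)$, the index $j=j^*$ exists and also satisfies $\Delta_1(z_j)\le\ell_j$.

On that event, (3) and Lemma 7(a),(c) give $\|Q(w)\Psi(w_j)\|\ge(M-1)\ell_j/C$. So some column $\phi$ of $\Psi(w_j)$ has $\|Q(w)\phi\|\ge(M-1)\ell_j/C$. We choose the column that maximizes this norm. The corresponding entry of $h_j$ is within $\ell_j$ of
$$\phi^\top X=(Q(w)\phi)^\top X+\phi^\top P_\Theta X.$$
The last term is a function of $(Y,\Theta,\Pi)$. With $e=Q(w)\phi/\|Q(w)\phi\|$, we obtain a guess of $e^\top X$ with error at most $C/(M-1)\le\delta$. Now apply Lemma 2. ∎

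Say that party $i$ is *$\ell$-localized* at time $t$ if $\mathbb P(\Delta_i(z')<\ell\mid\mathcal F_t)>\frac12$ for some $z'$. The set of such witnesses $z'$ is open, so one can be chosen measurably from a countable dense set. There is a constant $C_3$ with the following property:

**(L)** If $\mathbb P(\|w-w'\|<\ell/C_3\mid\mathcal F_t)>\frac12$ for some $w'\in\mathcal W$, then both parties are $\ell$-localized at time $t$.

Indeed, (3) gives $\|g_1(w')-g_2(w')\|<\ell$ with posterior probability above $\frac12$. By (P) and Fubini's theorem, either term can be replaced by a suitable constant $h'$.

Now set $\ell_j=M^{-3j}$. Let $t_j$ be the first time at which some party is $\ell_j$-localized, with $t_j=\infty$ if there is none. Let $z_j=(w_j,h_j)$ be a witness at that time. The $t_j$ are nondecreasing. Under the prior, $\mathbb P(\Delta_i(z')<\ell)\le C\ell$, so $t_1\ge1$ when $C_2$ is large.

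The receiver of message $t_j$ was not $\ell_j$-localized before that message. By (P), it is not $\ell_j$-localized after it. Therefore (L) gives, on $\{t_j<\infty\}$,
$$\mathbb P(\|w-w'\|<\ell_j/C_3\mid\mathcal F_{t_j})\le\tfrac12\quad\text{for every }w'\in\mathcal W.\tag{4}$$

Let $k$ be the largest integer with $\ell_k\ge C_4\epsilon$, for a large constant $C_4$. Our goal is $k\le CM^6$, so we may assume $k\ge2$. Let $\Sigma_1=\operatorname{Cov}(X\mid\mathcal Z)$ and $\Sigma_2=\operatorname{Cov}(Y\mid\mathcal Z)$. Their ranges lie in $\mathcal N_\Theta$.

**Lemma 4** (Good Event). *For a suitable $C$, let $W$ be the indicator of the following three conditions:*

*(i) $t_k<\infty$;*

*(ii) $\|z-z_j\|\le CM^2\ell_j$ for all $j\le k$ with $t_j<\infty$;*

*(iii) $\Sigma_1,\Sigma_2\succeq\frac12\delta^2Q(w)$.*

*Then $W$ is $\mathcal Z$-measurable and $\mathbb P(W=0)\le18\tau=\frac18$.*

*Proof.* Each condition is determined by $\mathcal Z$.

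(i) Take a point nearest to $\hat\theta$ in the compact set $\Theta(\mathcal X+\mathcal Y)$, and let $\hat w$ be its $w$-coordinate. By accuracy, $\mathbb P(\|w-\hat w\|\ge C\epsilon)\le\tau$. Except with probability $2\tau$, this event has final posterior probability below $\frac12$. In that case (L) gives $t_k<\infty$.

(ii) Let $\mathcal B$ be the union, over the two parties, of the events in Lemma 3. Then $\mathbb P(\mathcal B)\le4\tau$. By Doob's inequality, except with probability $8\tau$ we have $\mathbb P(\mathcal B\mid\mathcal F_t)\le\frac12$ for all $t$. In that case, at each finite $t_j$, *both* parties satisfy
$$\mathbb P(\Delta_i(z_j)\le M\ell_j\mid\mathcal F_{t_j})\ge\tfrac12.$$
Apply Lemma 3 again, to both parties, with radii $M\ell_j$. Except with a further probability $4\tau$, we get $\Delta_1(z_j),\Delta_2(z_j)\le M^2\ell_j$ for all such $j$. Then (3) gives (ii).

(iii) Let $e$ be a unit eigenvector of $\Sigma_1$ on $\mathcal N_\Theta$ with the smallest eigenvalue, and let $\gamma=\mathbb E[e^\top X\mid\mathcal Z]$. If that eigenvalue is below $\delta^2/2$, Chebyshev's inequality gives $\mathbb P(|e^\top X-\gamma|\le\delta\mid\mathcal Z)\ge\frac12$. By Lemma 2, this happens with probability at most $2\tau$. The same holds for $\Sigma_2$.

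The total failure probability is at most $2\tau+12\tau+4\tau$. ∎

Define
$$R_j=Q(w)\Psi(w_j)/\ell_j,\qquad N^j_t=\mathbb E[WR_j\mid\mathcal F_t],\qquad\omega_t=\mathbb E[W\mid\mathcal F_t],$$
with $R_j=0$ if $t_j=\infty$. The matrix $R_j$ records the position of the tangent space at scale $\ell_j$. The next lemma shows that its weighted posterior mean, or else the weight, must move at that scale.

**Lemma 5** (Progress at Each Scale). *There is a constant $c_0>0$ such that, for $1\le j<k$,*
$$\mathbb E\|N^j_{t_{j+1}}-N^j_{t_j}\|^2+CM^4\,\mathbb E(\omega_{t_{j+1}}-\omega_{t_j})^2\ge c_0.$$

*Proof.* On $\{W=1\}$, Lemma 7(c) shows that $\|R_j\|\le CM^2$. It also shows that $R_j$ is within $CM^2\ell_{j+1}/\ell_j=C/M$ of $Q(w_{j+1})\Psi(w_j)/\ell_j$. The latter matrix is $\mathcal F_{t_{j+1}}$-measurable. Hence $\|N^j_{t_{j+1}}-\omega_{t_{j+1}}R_j\|\le C/M$ on $\{W=1\}$, and
$$W\|\omega_{t_j}R_j-N^j_{t_j}\|\le\|N^j_{t_{j+1}}-N^j_{t_j}\|+CM^2|\omega_{t_{j+1}}-\omega_{t_j}|+C/M.\tag{5}$$

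By Lemma 4 and Markov's inequality, $\omega_{t_j}\ge\frac34$ with probability at least $\frac12$. This event forces $t_j<\infty$. Condition on $\mathcal F_{t_j}$ within it.

By Lemma 7(c), for a small constant $c_1$, the values of $w$ with $\|R_j-N^j_{t_j}/\omega_{t_j}\|<c_1$ form a set of diameter below $\ell_j/C_3$. By (4), this set has posterior probability at most $\frac12$. So with posterior probability at least $\frac14$, we have $W=1$ and $w$ lies outside the set.

Thus the left side of (5) is at least $3c_1/4$ with probability at least $\frac18$. Choose $C_2$ so that $C/M\le c_1/4$, then square and take expectations. ∎

The last lemma is the main step. The position of the tangent space can be read from the residual uncertainty of *either* party. For each message, we read it from the party that is silent.

**Lemma 6** (Total Budget). *We have $\sum_{j<k}\mathbb E\|N^j_{t_{j+1}}-N^j_{t_j}\|^2\le CM^4/\delta^2$.*

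*Proof.* With $+$ denoting the pseudoinverse, put
$$\xi=W\,\Sigma_1^+\big(X-\mathbb E[X\mid\mathcal Z]\big).$$
By condition (iii),
$$\mathbb E[\xi\mid\mathcal Z]=0,\qquad\mathbb E[\xi X^\top\mid\mathcal Z]=WQ(w),\qquad\mathbb E\|\xi\|^2\le2n/\delta^2.$$

Let $\eta_j=(g_1(w_j)-h_j)/\ell_j$ if $t_j<\infty$ and this vector has norm at most $CM^2$. Let $\eta_j=0$ otherwise. By (3) and condition (ii), we can choose $C$ so that no truncation occurs on $\{W=1\}$. Therefore
$$\mathbb E[\xi\eta_j^\top\mid\mathcal Z]=WR_j.$$

Let $\xi_t=\mathbb E[\xi\mid X,\mathcal F_t]$. This martingale does not depend on $j$. On $\{t_j\le t\}$, the vector $\eta_j$ is a function of $X$ and the first $t$ messages, so
$$N^j_t=\mathbb E[\xi_t\eta_j^\top\mid\mathcal F_t].$$

Suppose that party 2 sends message $t+1$. By (P), $\mathbb E[\xi_t\eta_j^\top\mid\mathcal F_{t+1}]=N_t^j$ on $\{t_j\le t\}$. On that event,
$$\|N^j_{t+1}-N^j_t\|^2=\big\|\mathbb E[(\xi_{t+1}-\xi_t)\eta_j^\top\mid\mathcal F_{t+1}]\big\|^2\le CM^4\,\mathbb E\big[\|\xi_{t+1}-\xi_t\|^2\mid\mathcal F_{t+1}\big].$$

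If party 1 sends the message, use $g_2$ and $\xi'=-W\Sigma_2^+(Y-\mathbb E[Y\mid\mathcal Z])$. They represent the same matrix $WR_j$. So the same bound holds with the martingale $\xi'_t=\mathbb E[\xi'\mid Y,\mathcal F_t]$.

The intervals $(t_j,t_{j+1}]$ are disjoint, and martingale increments are orthogonal. The sum in the lemma is therefore at most $CM^4(\mathbb E\|\xi\|^2+\mathbb E\|\xi'\|^2)$. ∎

We can now finish the proof of Theorem 2. Since $\omega_t$ is a martingale in $[0,1]$, we have $\sum_j\mathbb E(\omega_{t_{j+1}}-\omega_{t_j})^2\le1$. Summing Lemma 5 over $j$ and applying Lemma 6 gives $k\le CM^6$.

By the definition of $k$, $L\le3(k+1)\ln M+C$. Hence $L\le CM^{6.5}$. Since $\ln M=144\,\mathfrak L+\mathcal O(1)$, we obtain $\ln L\le936\,\mathfrak L+C$. ∎

## C Proof of Theorem 4

Fix $u$ with $\Gamma_u\succ0$, and fix $0<\kappa'<1/(u^\top\Gamma_u^{-1}u)$. Take inputs $x=aUu$ and $y=bUu$. Here $a$ and $b$ are independent, with density proportional to $\cos^2(\pi a/2\varrho')$ on $[-\varrho',\varrho']$, for a small $\varrho'$. Then $c^*=(a+b)u$.

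Let $\mathcal I_t$ and $\mathcal J_t$ be the Fisher informations of the posterior densities of $a$ and $b$ given $\mathcal F_t$. These densities vanish at the endpoints. Integration by parts and the Cauchy–Schwarz inequality give
$$\operatorname{Var}(a\mid\mathcal F_t)\ge1/\mathcal I_t,\qquad\operatorname{Var}(b\mid\mathcal F_t)\ge1/\mathcal J_t.\tag{6}$$

*Cost of one message.* Suppose that party 1 sends message $t+1$. Let $s\in\mathbb R^n$ be its score with respect to $x$. Put $\tilde s=U^\top s$ and $D_t=\mathbb E[(\tilde s^\top u)^2\mid\mathcal F_t]$. The posterior score of $a$ changes by $\tilde s^\top u$, which has conditional mean zero. Therefore
$$\mathbb E[\mathcal I_{t+1}\mid\mathcal F_t]=\mathcal I_t+D_t,\qquad\mathcal J_{t+1}=\mathcal J_t.\tag{7}$$

The vectors $\nu_j-UG(c^*)\nu_j$ lie in $\mathcal N_\Theta$ and have Gram matrix $I+\mathcal O(\varrho')$. Thus
$$\|(I-P_\Theta)s\|^2\ge(1-C\varrho')\sum_j\big(s^\top\nu_j-\tilde s^\top G((a+b)u)\nu_j\big)^2.\tag{8}$$
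For two values $b$ and $b'$,
$$\big(G((a+b)u)-G((a+b')u)\big)\nu_j=(b-b')\big(B_ju+\mathcal O(\varrho')\big).$$

Condition on $a$ and $\mathcal F_{t+1}$. By (P), $b$ keeps its posterior from time $t$. The expectation of each square in (8) is at least the variance of the term being squared. That variance is half the mean squared difference over two independent copies $b,b'$. Since $\Gamma_u\succ0$, the conditional expectation of (8) is at least
$$(1-C\varrho')\,\tilde s^\top\Gamma_u\tilde s\,\operatorname{Var}(b\mid\mathcal F_t).$$
Also $(\tilde s^\top u)^2\le(\tilde s^\top\Gamma_u\tilde s)(u^\top\Gamma_u^{-1}u)$. For small $\varrho'$, (6) and the orthogonality of scores now give
$$\mathfrak F_1\ge\kappa'\sum_{\text{party 1 sends}}\mathbb E\frac{D_t}{\mathcal J_t},\qquad\mathfrak F_2\ge\kappa'\sum_{\text{party 2 sends}}\mathbb E\frac{D_t}{\mathcal I_t},\tag{9}$$
where $D_t$ is defined symmetrically for party 2.

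*Potential function.* For $i,j>0$, define
$$\mathfrak P(i,j)=2\ln\max\{i,j\}+\frac{\min\{i,j\}}{\max\{i,j\}}.$$
Its derivative in $i$ is $1/j$ for $i\le j$, and $2/i-j/i^2$ for $i\ge j$. This derivative is continuous and nonincreasing. So $\mathfrak P$ is concave in $i$ with slope at most $1/j$. By symmetry, it is concave in $j$ with slope at most $1/i$.

Fix $\lambda>0$ and follow $\mathfrak P(\mathcal I_t,\lambda\mathcal J_t)$. By (7) and Jensen's inequality, its expected increase is at most $D_t/(\lambda\mathcal J_t)$ when party 1 sends. It is at most $\lambda D_t/\mathcal I_t$ when party 2 sends. By (9),
$$\mathbb E\,\mathfrak P(\mathcal I_\infty,\lambda\mathcal J_\infty)-\mathfrak P(\mathcal I_0,\lambda\mathcal J_0)\le(\mathfrak F_1/\lambda+\lambda\mathfrak F_2)/\kappa'.$$

*End points.* The map $a+b\mapsto\Theta$ is bi-Lipschitz. Accuracy, (P) and (6) give
$$\mathbb E[1/\mathcal I_\infty+1/\mathcal J_\infty]\le\mathbb E\operatorname{Var}(a+b\mid\Pi)\le C\epsilon^2.$$
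Since $\mathfrak P(i,j)\ge\ln(ij)$, Jensen's inequality shows that the expected final potential is at least $4L+\ln\lambda-C$. The initial potential is at most $2\ln\max\{1,\lambda\}+C$. Hence
$$\mathfrak F_1/\lambda+\lambda\mathfrak F_2\ge\kappa'(4L-|\ln\lambda|-C).$$

Put $F=\sqrt{(1+\mathfrak F_1)(1+\mathfrak F_2)}$ and choose $\lambda=\sqrt{(1+\mathfrak F_1)/(1+\mathfrak F_2)}$. Then $|\ln\lambda|\le\ln F$, so
$$2F+\kappa'\ln F\ge\kappa'(4L-C).$$
This gives $F\ge(2\kappa'-o(1))L$. Finally, let $\kappa'$ increase to $\kappa_-$. ∎

## D Supporting lemma

The following lemma removes the directions along which the tangent space does not move, such as the output weights of a two-layer network. The affine structure used in its proof is the classical one of relative nullity, a notion due to Chern and Kuiper [21].

**Lemma 7** (Reduced Coordinates). *Suppose that Assumption 1 holds and the critic is curved. Then there exist closed balls $\mathcal X,\mathcal Y$ of admissible inputs, a closed ball $\mathcal W\subset\mathbb R^q$ with $q\ge1$, and a Lipschitz function $w=w(\Theta)\in\mathcal W$. There also exist smooth maps $Q$, $\psi$ and $\Psi$ on $\mathcal W$, with $\Psi(w')\in\mathbb R^{n\times q}$ of rank $q$. Uniformly over $(x,y)\in\mathcal X\times\mathcal Y$ and $w',w_1,w_2\in\mathcal W$, they satisfy:*

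*(a) $Q(w)=I-P_\Theta$ and $Q(w')\Psi(w')=0$;*

*(b) $\|\Psi(w')^\top(x+y)-\psi(w')\|\asymp\|w'-w\|$;*

*(c) $\|(Q(w_1)-Q(w_2))\Psi(w')\|\asymp\|w_1-w_2\|$.*

*Proof.* The interior inputs are mapped by $\Theta$ onto an open connected set, on which $P_\theta$ is not constant. Choose a base point in this set at which the rank $q\ge1$ of $\theta\mapsto P_\theta$ is maximal. The rank is constant nearby. By the rank theorem, there are local coordinates $\theta=(w,\upsilon)$, centered at the base point, in which $P$ depends only on $w$ and is an immersion in $w$. Put $Q=I-P$.

Differentiating $(I-P)\Phi v=0$ in a direction $u$ gives
$$(\partial_uP)\Phi v=(I-P)D^2V[u,v]=(\partial_vP)\Phi u.\tag{10}$$
Also $\partial_vP=(\partial_vP)P+((\partial_vP)P)^\top$. So $\partial_vP$ is zero as soon as it vanishes on the tangent space.

Let $\mathcal K_w$ be the set of $e\in\mathcal T_w$ that are annihilated by every first derivative of $P$. This space depends only on $w$. By (10), $\Phi v\in\mathcal K_w$ exactly when $\partial_vP=0$, that is, when $v$ is a $\upsilon$-direction. Hence $\mathcal K_w$ is spanned by the $\upsilon$-derivatives of $V$. It has dimension $p-q$, and
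$$V_{(w,\upsilon)}-V_{(w,0)}\in\mathcal K_w.\tag{11}$$

The space $\mathcal T_w\cap(A\mathcal K_w)^\perp$ has dimension at least $q$. It meets $\mathcal K_w$ only in $0$, because $e^\top Ae>0$ for $e\ne0$. It is therefore a complement of $\mathcal K_w$ in $\mathcal T_w$. Let the columns of $\Psi(w)$ be a smooth basis of it. This proves (a).

Put $\psi(w)=\Psi(w)^\top(AV_{(w,0)}-r_0)$ and $\beta(w',\rho)=\Psi(w')^\top\rho-\psi(w')$. The equation defining $\Theta$, together with (11), gives $\beta(w(\Theta(\rho)),\rho)=0$. Differentiating in $\rho$ yields
$$\partial_{w'}\beta\cdot D(w\circ\Theta)=-\Psi^\top.$$
The right side has rank $q$, so the $q\times q$ matrix $\partial_{w'}\beta$ is invertible at the base point. By continuity, (b) holds on small enough balls.

Finally, let $u\neq0$ be a $w$-direction. Then $\partial_uP$ is nonzero on $\mathcal T_w$ and zero on $\mathcal K_w$, so $(\partial_uP)\Psi(w)\ne0$. Thus $w\mapsto Q(w)\Psi(0)$ has an injective derivative at $0$. By continuity, (c) holds on a small ball $\mathcal W$. Shrink $\mathcal X$ and $\mathcal Y$ so that $w(\Theta)\in\mathcal W$. ∎
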